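# A Short Proof of the Continuous-Time Approximation of Heavy Ball Momentum in Min-Max Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy ball (HB) momentum is a two-step recursion, yet in min-max games it soon follows a first-order differential equation. Feng, Fujii, Skoulakis, Wang and Cevher (2025) found this equation for simultaneous and alternating updates, and showed that its local error is $O(h^3)$ after logarithmically many steps. In this paper, we prove their theorem with one Taylor expansion and one scalar recursion. Running the equation forward and backward from the current iterate shows that each local error is at most about $|\beta|$ times the previous one, plus $O(h^3)$. The proof treats both update rules at once and needs no piecewise equations, invariant manifold, or expansion of past iterates. It uses three derivatives instead of four, and its bound is uniform in time. We also give short proofs of their three theorems on local dynamics, two of which need a correction.

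## 1. Introduction

The heavy ball method (Polyak, 1964) adds a multiple $\beta$ of the previous displacement to a gradient step of size $h$. In min-max games, its behavior depends on the sign of $\beta$ and on whether the players move together or in turn (Gidel et al., 2019).

Feng et al. (2025) study these effects through two differential equations, one for each update rule. Their Theorem 3.1 states that the equations approximate the algorithms with local error $O(h^3)$. We regard it as their main theorem, since their other theorems concern the equations and this one connects them to the algorithms.

The difficulty is that the algorithm has memory and the equation has none. Earlier proofs of such results build an intermediate object: a family of equations indexed by the iteration, an invariant manifold, or a memoryless iteration. This leads to the following question:

*Can heavy ball momentum be compared directly with its continuous-time model?*

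We show that it can. The flow of the equation is invertible, so it assigns a past to the current iterate as well as a future. The update rule expresses the error in the future through the error in the past, and the latter is the previous local error carried back by the flow.

### 1.1. Summary of Contributions

- **Approximation Error:** We give a direct proof of the main theorem of Feng et al. for both update rules and all $\beta\in(-1,1)$ (Theorem 3.1). Its only tools are Taylor's formula and Grönwall's inequality. It requires one derivative fewer, removes the finite time horizon, and allows nonzero initial momentum.
- **Local Convergence:** We derive their Theorems 4.6, 4.8 and 4.9 from the same formula for the models. Their Theorem 4.8 needs a strict inequality, and the coefficient in their Theorem 4.9 must be halved. We give counterexamples to the printed statements and prove the corrected ones. The qualitative conclusions are unchanged.

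### 1.2. Related Works

**Momentum in Game Dynamics.** Gidel et al. (2019) analyzed negative momentum in bilinear games, and Shugart et al. (2026) treated convex-concave games. The models studied here are due to Rosca et al. (2021) for $\beta=0$ and to Feng et al. (2025) in general. Feng, Ou and Wang (2026) proved an analogous approximation theorem for Adam. Below, "Feng et al." always means the 2025 paper.

**Differential Equations for Momentum.** We know of three approaches to approximation theorems of this kind.

1. Ghosh et al. (2023) construct a different equation on each interval $[nh,(n+1)h]$, and Lyu et al. (2025) obtain such equations to any order. Feng et al. follow this route. For each update rule, they solve recurrences for the coefficients and then compare the piecewise equations with their limit.
2. Kovachki and Stuart (2021) construct an exponentially attractive invariant manifold and derive a modified equation on it, in minimization with three bounded derivatives.
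3. Cattaneo and Shigida (2025a,b) expand all past iterates around the current one. This gives a memoryless iteration, which they then approximate by a differential equation.

Our argument is closest in spirit to the second approach, but it obtains the attraction estimate without constructing the manifold.

**Multistep Methods.** HB is a linear multistep method. The reduction of such methods to one-step methods (Kirchgraber, 1986) and their backward error analysis (Hairer, 1999) are classical. The first step of our proof is the usual consistency calculation, and the geometric decay of the transient is a familiar phenomenon. The simplification lies in the second step, where the backward flow turns consistency directly into a recursion for the local error.

### 1.3. Organization

Section 2 fixes the setting. Section 3 states the main theorem, and Section 4 states the results near an equilibrium. The main theorem is proved in Appendix A, which does not use Section 4. Appendices B and C contain the remaining proofs.

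## 2. Preliminaries

**Min-Max Games.** We consider $\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}}f(x,y)$ with $f\in C^3$. For $z=(x,y)$, put

$$
V=\begin{bmatrix}-\nabla_xf\\ \nabla_yf\end{bmatrix},\qquad
\mathcal J=DV=\begin{bmatrix}-\nabla_x^2f&-\nabla_{xy}f\\ \nabla_{yx}f&\nabla_y^2f\end{bmatrix},\qquad
\mathcal L=\begin{bmatrix}0&0\\ \nabla_{yx}f&0\end{bmatrix}.
$$

A point $z^*=(x^*,y^*)$ is a *local Nash equilibrium* if $x^*$ locally minimizes $f(\cdot,y^*)$ and $y^*$ locally maximizes $f(x^*,\cdot)$.

**Heavy Ball Momentum.** Fix $\beta\in(-1,1)$ and $h>0$. Starting from $z_{-1}$ and $z_0$, both algorithms take the form

$$
z_{n+1}-(1+\beta)z_n+\beta z_{n-1}=hW(z_n,z_{n+1}),\qquad n\ge0, \tag{1}
$$

where

$$
W(z,z')=\big(-\nabla_xf(x,y),\ \nabla_yf(x+\theta(x'-x),\,y)\big).
$$

The choice $\theta=0$ gives simultaneous updates (Sim-HB). The choice $\theta=1$ gives alternating updates (Alt-HB), in which the $y$-player uses $x_{n+1}$. The algorithm *starts at rest* if $z_{-1}=z_0$.

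**Local Behaviors of Dynamical Systems.** Let $g$ be a $C^1$ vector field with $g(z^*)=0$. If all eigenvalues of $Dg(z^*)$ have negative real part, then solutions of $\dot z=g(z)$ starting near $z^*$ converge to it exponentially (Khalil, 2002, Chapter 4). As in Feng et al., the local convergence rate is measured by the largest of these real parts, and smaller is better.

**Notation.** Norms are Euclidean or operator norms, and $\mathrm{Sp}$ denotes the spectrum. We abbreviate

$$
c=\frac1{1-\beta},\qquad \kappa=\frac{1+\beta}{2(1-\beta)^3}.
$$

## 3. Continuous-Time Models

Let $E=\|\nabla_xf\|^2-\|\nabla_yf\|^2$ and $\mathcal F=cf+\frac{h\kappa}{2}E$. The models of Feng et al. are

$$
\dot x=-\nabla_x\mathcal F,\qquad
\dot y=\nabla_y\Big(\mathcal F-\frac{\theta hc^2}{2}\|\nabla_xf\|^2\Big).
$$

They are called Continuous Sim-HB for $\theta=0$ and Continuous Alt-HB for $\theta=1$. The chain rule gives $\mathcal JV=\frac12(\nabla_xE,-\nabla_yE)$ and $\mathcal LV=(0,-\frac12\nabla_y\|\nabla_xf\|^2)$. Hence the models read

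$$
\dot z=g(z),\qquad g=cV-h\kappa\,\mathcal JV+\theta hc^2\mathcal LV. \tag{2}
$$

We write $\varphi_t$ for the flow of (2).

Feng et al. assume bounded derivatives up to order four. They state that, on any finite time horizon, the model is locally $O(h^3)$-close to the algorithm after $4\log h/\log|\beta|$ steps. Their proof measures local closeness in two ways: by the residual in the update rule, and by the distance after one step from a common point. The following theorem covers both.

**Theorem 3.1.** *Let $\beta\in(-1,1)$ and $\theta\in\{0,1\}$. Suppose that the derivatives of $f$ of orders one to three are bounded by $M$, and that $\|z_0-z_{-1}\|\le M$. There are $C>0$ and $h_0\in(0,1)$, depending only on $M$ and $\beta$, such that the following hold for $0<h\le h_0$.*

*(i) Every solution $z(t)$ of (2) satisfies, at every time $t$,*

$$
\big\|z(t+h)-(1+\beta)z(t)+\beta z(t-h)-hW(z(t),z(t+h))\big\|\le Ch^3 .
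$$

*(ii) The iterates of (1) satisfy*

$$
\|z_{n+1}-\varphi_h(z_n)\|\le Ch^3\qquad\text{for all } n\ge 4\log h/\log|\beta| .
$$

*The factor $4$ can be lowered to $3$, and to $2$ if the algorithm starts at rest. For $\beta=0$, the threshold is read as $0$.*

Part (i) is a Taylor expansion. For part (ii), we apply (i) to the solution through $z_n$ and subtract the result from (1). The details are in Appendix A. Summing the local errors then compares the iterates with a single solution.

**Corollary 3.2.** *In the setting of Theorem 3.1, fix $T>0$ and let $n_0$ be an integer at or beyond the threshold in (ii). Then $\|z_n-\varphi_{(n-n_0)h}(z_{n_0})\|=O(h^2)$, uniformly for $n_0\le n\le n_0+T/h$.*

## 4. Analysis of Local Dynamics

### 4.1. Jacobian of Continuous-Time Models

In this section, all matrices are evaluated at a local Nash equilibrium $z^*$, and no global bound on $f$ is needed. The field (2) is a matrix function times $V$, and $V(z^*)=0$. By the product rule, the Jacobians of the simultaneous and alternating models are

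$$
\mathcal J_S=c\mathcal J-h\kappa\mathcal J^2,\qquad
\mathcal J_A=\mathcal J_S+hc^2\mathcal L\mathcal J. \tag{3}
$$

Let $B=\nabla_{xy}f(z^*)$. Following Letcher et al. (2019), write $\mathcal J=\mathcal S+\mathcal A$, where

$$
\mathcal S=\begin{bmatrix}-\nabla_x^2f&0\\0&\nabla_y^2f\end{bmatrix}\preccurlyeq0,\qquad
\mathcal A=\begin{bmatrix}0&-B\\B^\top&0\end{bmatrix}.
$$

### 4.2. Analysis of Simultaneous Updates

The next condition is the spectral form of Assumption 4.4 of Feng et al.

**Assumption 4.1.** *Every $\lambda\in\mathrm{Sp}(\mathcal J)$ satisfies $|\Im\lambda|>|\Re\lambda|$.*

Under this assumption, define

$$
h_*=\min_{\lambda\in\mathrm{Sp}(\mathcal J)}\frac{|\Re\lambda|}{(\Im\lambda)^2-(\Re\lambda)^2}.
$$

Feng et al. also impose a genericity condition of Wang and Chizat (2023), which ensures $h_*>0$. We omit it because the step size conditions below already imply $h_*>0$.

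**Theorem 4.2** (Theorem 4.6 of Feng et al.). *Under Assumption 4.1, Continuous Sim-HB converges locally whenever $0<h<\frac{2(1-\beta)^2}{1+\beta}h_*$.*

This range of step sizes widens as $\beta$ decreases. For small steps, however, the best momentum is positive.

**Theorem 4.3** (Theorem 4.8 of Feng et al., corrected). *Under Assumption 4.1, let $0<h\le h_*/2$. A unique $\tilde\beta\in(-1,1)$ optimizes the local convergence rate of Continuous Sim-HB. It satisfies $\tilde\beta\ge0$, and $\tilde\beta>0$ if $h<h_*/2$.*

The printed statement also claims $\tilde\beta>0$ at $h=h_*/2$. Appendix B proves both theorems and gives a counterexample at this endpoint.

### 4.3. Analysis of Alternating Updates

Now let $\mathcal J=\mathcal A+\alpha\mathcal S_0$, where $\mathcal A$, $\beta$ and the symmetric block diagonal matrix $\mathcal S_0$ are fixed.

**Theorem 4.4** (Theorem 4.9 of Feng et al., corrected and extended). *Let $h>0$ and $\alpha\ge0$ be sufficiently small. For every $\lambda_A\in\mathrm{Sp}(\mathcal J_A)$, there are $\lambda_S\in\mathrm{Sp}(\mathcal J_S)$ and a singular value $\sigma$ of $B$ such that*

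$$
\lambda_A=\lambda_S-\frac{h\sigma^2}{2(1-\beta)^2}+O(h^2+h\alpha).
$$

*If $B$ is not square, zero is counted among its singular values.*

Feng et al. require $B$ to be square and invertible with distinct singular values. These conditions are unnecessary for the expansion. When $B$ is invertible, taking real parts confirms their conclusion that alternation is faster for small $h$ and $\alpha$. The proof, in Appendix C, changes coordinates so that $\mathcal J_A$ is close to a polynomial in $\mathcal J$.

**Remark 4.5.** The printed statement lacks the $2$ in the denominator. Take $f=xy$, so that $\alpha=0$ and $\sigma=1$. Then

$$
\mathcal J_S=\begin{bmatrix}h\kappa&-c\\c&h\kappa\end{bmatrix},\qquad
\mathcal J_A=\begin{bmatrix}h\kappa&-c\\c&h\kappa-hc^2\end{bmatrix}.
$$

For $hc<2$, both matrices have nonreal eigenvalues, whose real parts equal half the trace. The gap is therefore exactly $hc^2/2$, whereas the printed formula gives $hc^2+O(h^2)$.

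## 5. Conclusions and Future Directions

We proved the approximation theorem for heavy ball momentum in min-max games by a recursion for the local error itself. The update order enters only through the function $W$, so one argument covers both schemes. Our constants deteriorate as $|\beta|\to1$, and we do not treat stochastic gradients. It would be useful to know whether the same argument shortens the analysis of adaptive methods such as Adam, whose state is not determined by two consecutive iterates.

## A. Proof of Theorem 3.1

### A.1. Proof Overview

We first check that the flow satisfies the update rule up to $O(h^3)$, and then subtract this relation from the update rule itself. In both steps, implied constants depend only on $M$ and $\beta$.

The fields $V$, $\mathcal JV$ and $\mathcal LV$ are bounded and have bounded first derivatives. So for $h\le1$, the field $g$ is bounded, and $g$ and $W(z,\cdot)$ have a common Lipschitz constant $K=O(1)$. The flow $\varphi_t$ therefore exists for all $t\in\mathbb R$, and it is $e^{K|t|}$-Lipschitz by Grönwall's inequality.

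### A.2. Proof of Part (i)

Along a solution of (2), we have $\ddot z=(Dg)g=c^2\mathcal JV+O(h)$, and $\mathcal JV$ changes by $O(h)$ in time $h$. Taylor's formula with integral remainder gives

$$
\varphi_{\pm h}(z)=z\pm hg+\tfrac12h^2c^2\mathcal JV+O(h^3),
$$

with all fields evaluated at $z$. Since $(1-\beta)\kappa=\frac12(1+\beta)c^2$, the terms in $\mathcal JV$ cancel in

$$
\begin{aligned}
\varphi_h(z)-(1+\beta)z+\beta\varphi_{-h}(z)
&=(1-\beta)hg+\tfrac12(1+\beta)h^2c^2\mathcal JV+O(h^3)\\
&=h\,(V+\theta hc\,\mathcal LV)+O(h^3).
\end{aligned}
$$

On the other hand, $W(z,z')=V+\theta\mathcal L\,(z'-z)+O(\|z'-z\|^2)$ and $\varphi_h(z)-z=hcV+O(h^2)$. Hence, uniformly in $z$,

$$
\varphi_h(z)-(1+\beta)z+\beta\varphi_{-h}(z)=hW(z,\varphi_h(z))+O(h^3). \tag{4}
$$

This is (i). ∎

### A.3. Proof of Part (ii)

For $n\ge0$, let $\varepsilon_n=\|z_n-\varphi_h(z_{n-1})\|$. Subtracting (4) at $z=z_n$ from (1) gives

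$$
z_{n+1}-\varphi_h(z_n)=\beta\big[\varphi_{-h}(z_n)-z_{n-1}\big]
+h\big[W(z_n,z_{n+1})-W(z_n,\varphi_h(z_n))\big]+O(h^3).
$$

Because $z_{n-1}=\varphi_{-h}(\varphi_h(z_{n-1}))$, the first bracket has norm at most $e^{Kh}\varepsilon_n$. The second has norm at most $K\varepsilon_{n+1}$. Thus

$$
(1-Kh)\,\varepsilon_{n+1}\le|\beta|e^{Kh}\varepsilon_n+O(h^3). \tag{5}
$$

Put $q=|\beta|e^{3Kh}$. For small $h$, we have $(1-Kh)^{-1}\le e^{2Kh}$ and $q\le(1+|\beta|)/2<1$. Then (5) gives $\varepsilon_{n+1}\le q\varepsilon_n+O(h^3)$, and summing a geometric series yields

$$
\varepsilon_{n+1}\le q^{n+1}\varepsilon_0+O(h^3)\qquad\text{for all }n\ge0 .
$$

If $\beta=0$, the first term vanishes. Otherwise let $N=k\log h/\log|\beta|$ with $k\in\{2,3\}$. Since $hN=O(1)$, every $n\ge N$ satisfies

$$
q^{n+1}\le q^N=h^ke^{3KhN}=O(h^k).
$$

Finally, $\varepsilon_0\le\|z_0-z_{-1}\|+O(h)$. So $k=3$ suffices in general, and $k=2$ suffices when the algorithm starts at rest. ∎

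### A.4. Proof of Corollary 3.2

The difference telescopes:

$$
z_n-\varphi_{(n-n_0)h}(z_{n_0})=\sum_{j=n_0+1}^{n}\Big[\varphi_{(n-j)h}(z_j)-\varphi_{(n-j)h}\big(\varphi_h(z_{j-1})\big)\Big].
$$

There are at most $T/h$ terms, each of norm at most $e^{KT}Ch^3$. ∎

## B. Proof of Theorems 4.2 and 4.3

For $\lambda\in\mathrm{Sp}(\mathcal J)$, put $a_\lambda=-\Re\lambda$ and $b_\lambda=(\Im\lambda)^2-(\Re\lambda)^2>0$. As observed by Wang and Chizat (2023), a unit eigenvector $w$ gives $\Re\lambda=w^*\mathcal Sw\le0$. Hence $a_\lambda\ge h_*b_\lambda$. By (3), the eigenvalues of $\mathcal J_S$ are $c\lambda-h\kappa\lambda^2$, and their real parts are

$$
r_\lambda=-ca_\lambda+h\kappa b_\lambda .
$$

*Proof of Theorem 4.2.* We repeat the short argument of Feng et al. The hypothesis says $h\kappa<ch_*$. Therefore $r_\lambda\le(h\kappa-ch_*)b_\lambda<0$ for every $\lambda$. ∎

*Proof of Theorem 4.3.* Use $c\in(\frac12,\infty)$ as the variable. It increases with $\beta$ and equals $1$ at $\beta=0$. Since $\kappa=c^3-c^2/2$,

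$$
r_\lambda''(c)=hb_\lambda(6c-1)>0,\qquad r_\lambda'(1)=-a_\lambda+2hb_\lambda\le(2h-h_*)b_\lambda\le0 .
$$

Each $r_\lambda$ is thus strictly convex, decreases strictly on $(\frac12,1]$, and tends to infinity with $c$. The same holds for $\max_\lambda r_\lambda$, which therefore has a unique minimizer $\tilde c\ge1$. If $h<h_*/2$, all the finitely many $r_\lambda'(1)$ are negative. The maximum then continues to decrease beyond $1$, so $\tilde c>1$. ∎

**Example B.1.** For $f=\frac12x^2-\frac12y^2+2xy$, both assumptions of Feng et al. hold in their spectral form: $\mathrm{Sp}(\mathcal J)=\{-1\pm2i\}$ and $\mathcal S=-I$ has trivial kernel. Here $h_*=1/3$. At $h=h_*/2$ we get $r_\lambda'(1)=0$ for both eigenvalues, so $\tilde\beta=0$. The same happens at $h=h_*/2$ with any coefficient of $xy$ greater than $1$, however large.

## C. Proof of Theorem 4.4

### C.1. Tools from Matrix Perturbation Theory

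**Bauer–Fike theorem** (Bauer and Fike, 1960). If $X=UDU^{-1}$ with $D$ diagonal, then every eigenvalue of $X+Y$ lies within $\|U\|\|U^{-1}\|\|Y\|$ of an eigenvalue of $X$.

**Rellich's theorem** (Kato, 1966, Chapter II, §6). For Hermitian matrices $H_0$ and $H_1$, there are matrix functions $U(t)$ and $D(t)$, holomorphic near $0\in\mathbb C$, such that $D(t)$ is diagonal, $U(t)$ is unitary for real $t$, and $(H_0+tH_1)U(t)=U(t)D(t)$. The last identity, often stated for real $t$, extends to complex $t$ by analyticity.

### C.2. Proof of the Theorem

We shift the $x$-coordinate by half a step. This adapts the symmetrization that Wang and Chizat (2023, Section 3.2) use for alternating updates without momentum.

Let $P$ be the projection onto the $x$-coordinates, and put $R=I+\frac{hc}{2}P\mathcal J$. Block multiplication gives $P\mathcal J-\mathcal JP=\mathcal A-2\mathcal L$. Since $\mathcal J_A=c\mathcal J+O(h)$, equation (3) yields

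$$
\begin{aligned}
R\mathcal J_AR^{-1}
&=\mathcal J_A+\tfrac12hc^2(P\mathcal J-\mathcal JP)\mathcal J+O(h^2)\\
&=\mathcal J_S+\tfrac12hc^2\mathcal A\mathcal J+O(h^2)\\
&=\mathcal J_S+\tfrac12hc^2\mathcal J^2+O(h^2+h\alpha).
\end{aligned} \tag{6}
$$

Apply Rellich's theorem to $H_0=i\mathcal A$ and $H_1=\mathcal S_0$. At $t=i\alpha$ we have $H_0+tH_1=i\mathcal J$. So $U(i\alpha)$ diagonalizes $\mathcal J$, and its condition number tends to $1$ as $\alpha\to0$. It also diagonalizes $\mathcal J_S+\frac12hc^2\mathcal J^2$, which is a polynomial in $\mathcal J$. By (6) and the Bauer–Fike theorem, there is $\lambda\in\mathrm{Sp}(\mathcal J)$ such that

$$
\lambda_A=\lambda_S+\tfrac12hc^2\lambda^2+O(h^2+h\alpha),\qquad \lambda_S=c\lambda-h\kappa\lambda^2\in\mathrm{Sp}(\mathcal J_S).
$$

Finally, $\mathcal J^2=\mathcal A^2+O(\alpha)$, and $\mathcal A^2=-\mathrm{diag}(BB^\top,B^\top B)$ is symmetric. A second application of the Bauer–Fike theorem gives $\lambda^2=-\sigma^2+O(\alpha)$ for a singular value $\sigma$ of $B$. Substituting this completes the proof. ∎
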